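# Neutralizing Anomaly Score Preserving Affine Data Poisoning by Linear Periodic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine sensor attacks that preserve a residual-based anomaly score are known to act on whitened state data by an orthogonal matrix. This paper asks whether a fixed linear controller, designed from the poisoned data, can make all such attacks harmless. No time-invariant controller, of any order, can guarantee a spectral radius below that of the open loop. In contrast, every null-controllable plant of order $n$ admits a linear periodic controller, computed from its exact apparent model, that is deadbeat under every attack. The worst-case optimal period is $\Theta(n^2)$, where the lower bound uses single-input plants with an unreachable nilpotent part. For almost every fully actuated plant, Hurwitz sum-of-squares identities shorten the period to $O(n^{1.62})$.

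## I. Introduction

A controller designed from data inherits the defects of those data. An attacker who alters the recorded states can degrade or destabilize the resulting loop [2], [3], and residual tests are a natural safeguard [4]. Tsuboi, Sasahara, Takaki, and Ishii [1] determined the time-varying affine attacks that leave such a test statistic unchanged on all data. In whitened coordinates, these attacks are constant orthogonal transformations. Optimizing over them destabilized a benchmark loop.

This result also tells the designer something: the identified model is correct up to an orthogonal change of coordinates. It is therefore natural to ask whether an attack that cannot be detected can still be made harmless. Online re-estimation is one remedy, and it is used in [5] for a setting with protected sensors. It yields a nonlinear adaptive scheme. A fixed linear law would instead have to stabilize a family of plants of dimension up to $n(n-1)/2$, which contains both $(A,B)$ and $(A,-B)$.

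Earlier results on periodic control do not cover this family. Khargonekar, Poolla, and Tannenbaum [6] stabilize finitely many discrete-time plants, with a period that grows with their number. Miller and coauthors [7], [8] treat compact continuous-time families by fast sampling and approximation. We borrow their idea of probing the plant with a measured signal, which keeps the controller linear. In discrete time the probes cannot be made short, so we account for their effect exactly.

The objective of this study is to determine which linear controllers withstand the attacks of [1], and how long their period must be. There are three contributions.

First, we show that time-invariant feedback cannot protect an unstable plant, while periodic feedback with $2n$ states is deadbeat under every attack on a null-controllable plant. For controllable plants, stability persists under small identification errors. For these plants we also characterize all sets of attack matrices, finite or infinite, that admit a linear deadbeat defense.

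Second, we prove that the worst-case optimal period over null-controllable plants is $\Theta(n^2)$. A nonlinear controller needs fewer than $3n$ steps. We are not aware of an earlier separation of this kind.

Third, we connect the period for generic fully actuated plants with Hurwitz's problem on sums of squares, and obtain a subquadratic defense.

Section II formulates the problem. Section III treats existence, and Section IV treats the period. Section V gives an example, and Section VI concludes.

*Notation:* The spectral radius is $\rho(\cdot)$, the real orthogonal group is $\mathrm O(n)$, and $e_i$ is the $i$th standard basis vector. The symbol $\top$ denotes transposition without conjugation, also for complex matrices. The space of complex symmetric $k\times k$ matrices is $\mathbb S_k$.

## II. Attack Model and Defense Problem

### A. Score Preserving Attacks

The true plant is
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$
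We choose coordinates in which the known covariance of the Gaussian noise $w_t$ is $I$. Let $X$, $Z$, and $U$ collect the recorded states, successor states, and inputs. Without prior knowledge of the model, the anomaly score is
$$S(X,Z,U)=\min_{A_c,B_c}\|Z-A_cX-B_cU\|_{\mathrm F}^2 .$$

By [1, Theorem 1], a time-varying affine transformation of the states preserves $S$ on all finite data if and only if it is $\tilde x_t=\Theta x_t$ for one $\Theta\in\mathrm O(n)$. As in [1], the attack ends before the controller is deployed.

The poisoned data follow the *apparent model* $(A,B)=(\Theta A_\star\Theta^\top,\Theta B_\star)$. Put $\xi_t=\Theta x_t$ and $C=\Theta^\top$. Without noise, the deployed plant is
$$\xi_{t+1}=A\xi_t+Bu_t,\qquad x_t=C\xi_t . \tag{1}$$
The controller measures $x_t$, and $C\in\mathrm O(n)$ is unknown. Every $C$ is possible, since the true plant $(CAC^\top,CB)$ under the attack $C^\top$ explains the data equally well. Except in Corollary 1, the designer knows $(A,B)$ exactly.

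### B. Linear Defenses

A linear controller of period $L$ applies
$$u_t=\sum_{s=0}^{t}K_{t,s}x_s,\qquad t=0,\dots,L-1, \tag{2}$$
then clears its memory and repeats. The real gains may depend on $(A,B)$, but not on $C$.

**Definition 1 (Neutralization).** The controller (2) *neutralizes* the attacks if $\xi_L=0$ in (1) for all $\xi_0\in\mathbb R^n$ and all $C\in\mathrm O(n)$. The least period of such a controller is $L^*(A,B)$.

Under a neutralizing controller, the effect of each noise sample vanishes within two periods, whatever the attack was.

Let $\mathcal R$ be the reachable subspace of $(A,B)$, and let $k=\dim\mathcal R$.

**Assumption 1 (Null Controllability).** We have $k\ge1$ and $\operatorname{im}A^n\subseteq\mathcal R$.

The inclusion is necessary for deadbeat control even without an attack. It holds for the apparent model exactly when it holds for the true one.

## III. Existence of Linear Defenses

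### A. Time-Invariant Controllers

Consider a real controller $u_t=K_1x_t+K_2\eta_t$, $\eta_{t+1}=K_3x_t+K_4\eta_t$ of any finite order. Its closed-loop matrix is
$$A_{\rm cl}(C)=\begin{bmatrix}A+BK_1C&BK_2\\K_3C&K_4\end{bmatrix}.$$

**Theorem 1 (Failure of Time-Invariant Feedback).** For every $(A,B)$ and every such controller,
$$\max_{C\in\mathrm O(n)}\rho(A_{\rm cl}(C))\ge\rho(A).$$

The zero controller attains equality. For complex unitary $C$, the claim would follow from the maximum principle. For real $C$ we work in a single plane, as in the theory of the real stability radius [9].

**Lemma 1 (Orthogonal Perturbations in a Plane).** Let $F\in\mathbb R^{h\times h}$, $G\in\mathbb R^{h\times r}$, and $H\in\mathbb R^{r\times h}$, and let $\lambda$ be an eigenvalue of $F$. Suppose that $r=2$, or that $r=1$ and $\lambda$ is real. Then $\rho(F+GQH)\ge|\lambda|$ for some $Q\in\mathrm O(r)$.

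*Proof.* Suppose not. Then $\lambda\neq0$, and $\chi(z,Q)=\det(zI-F-GQH)$ has no zero on the ray $\Gamma=\{s\lambda:s\ge1\}$ for any $Q\in\mathrm O(r)$. Put $p(z)=\det(zI-F)$.

If $r=1$, the real monic polynomials $\chi(z,1)$ and $\chi(z,-1)$ have the same sign on $\Gamma$. Their sum is $2p(z)$, which vanishes at $\lambda$. This is a contradiction.

If $r=2$, put $M(z)=H\operatorname{adj}(zI-F)G$. Expanding $\chi=p\det(I-QM/p)$ gives
$$\chi=p-\operatorname{tr}(QM)+q\det Q,\qquad pq=\det M .$$
Taking $Q=I$ shows that $q$ is a polynomial. On rotations $(+)$ and reflections $(-)$ with angle $\theta$, we obtain $\chi_\pm=a_\pm-b_\pm\cos\theta-c_\pm\sin\theta$, where
$$a_\pm=p\pm q,\qquad b_\pm=M_{11}\pm M_{22},\qquad c_\pm=M_{12}\mp M_{21}.$$
Since $pq=\det M$, the quantity $\Delta=a_\pm^2-b_\pm^2-c_\pm^2$ is the same for both signs.

As $z\to\infty$ along $\Gamma$, we have $z^{-h}\chi_\pm\to1$ uniformly in $\theta$. Hence $\theta\mapsto\chi_\pm$ has winding number zero at every $z\in\Gamma$. For each sign, it therefore factors as
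$$\gamma(1-\alpha e^{\mathrm i\theta})(1-\beta e^{-\mathrm i\theta}),\qquad\gamma\ne0,\quad|\alpha|,|\beta|<1 .$$
Comparing coefficients gives $a_\pm=\gamma(1+\alpha\beta)$ and $\Delta=\gamma^2(1-\alpha\beta)^2$. The mean $g_\pm(z)$ of $1/\chi_\pm$ over $\theta$ equals $1/(\gamma(1-\alpha\beta))$. Thus
$$g_\pm^2\Delta=1,\qquad\operatorname{Re}(a_\pm g_\pm)>0 . \tag{3}$$

The ratio $g_+/g_-$ is continuous on $\Gamma$, takes values in $\{1,-1\}$, and tends to $1$. So $g_+(\lambda)=g_-(\lambda)$. But $p(\lambda)=0$ gives $a_+(\lambda)=-a_-(\lambda)$, contradicting (3). ∎

*Proof of Theorem 1.* Let $Av=\lambda v$ with $v\neq0$ and $|\lambda|=\rho(A)$, taking $v$ real if $\lambda$ is real. Let the $r$ columns of $V$ be an orthonormal basis of $\operatorname{span}\{\operatorname{Re}v,\operatorname{Im}v\}$. For $Q\in\mathrm O(r)$, the matrix $C=I-VV^\top+VQV^\top$ is orthogonal.

We can write $A_{\rm cl}(C)=F+GQH$ with $F=A_{\rm cl}(I-VV^\top)$. The vector $(v,0)$ is an eigenvector of $F$ with eigenvalue $\lambda$, so Lemma 1 applies. ∎

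Hence, if $\rho(A)\ge1$, every time-invariant design fails for some plant and attack that explain the received data.

For some design rules the conclusion holds for the given true plant. Suppose that transforming the data by $\Theta$ changes the designed gain from $K$ to $K\Theta^\top$, as in certainty-equivalent LQR with state weight $I$. Theorem 1, applied to $(A_\star,B_\star)$, then shows that the attack optimization of [1] with the spectral radius objective has value at least $\rho(A_\star)$.

**Remark 1 (Periodic Gains without Memory).** Time variation alone is also insufficient. Let $m=1$, $n\ge2$, and $u_t=K_tx_t$. Let $C$ rotate a plane containing $A^{-1}B$ by the angle $\theta$. Then
$$\det(A+BK_tC)=\det A\cdot\bigl(1+r_t\cos(\theta-\theta_t)\bigr)$$
for some $r_t\ge0$ and $\theta_t$. The mean of $\log|1+r\cos\theta|$ is $\log((1+\sqrt{1-r^2})/2)$ for $r\le1$, and $\log(r/2)$ for $r\ge1$. Both are at least $-\log2$. So, for some $C$, the $L$-step transition matrix has determinant of modulus at least $(|\det A|/2)^L$. If $|\det A|\ge2$, no periodic gain is stabilizing for all $C$.

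### B. Periodic Controllers with Memory

Memory and time variation together remove the obstruction.

**Theorem 2 (Neutralization by Periodic Feedback).** Under Assumption 1,
$$L^*(A,B)\le nk+n+k-1\le n^2+2n-1 .$$
A neutralizing controller of period $nk+n+k-1$ can be realized with $2n$ states.

Call a quantity *known at time $t$* if it equals a linear function of $x_0,\dots,x_t$ whose coefficients do not depend on $C$ or $\xi_0$. A controller of the form (2) may apply any known input.

We set $u_t=0$ for $t<n-1$. By the Cayley–Hamilton theorem, the whole free response $CA^t\xi_0$, $t\ge0$, is then known at time $n-1$. Put $\tau_i=n-1+(i-1)k$.

**Lemma 2 (Multiplication by Probing).** There are $\nu_0,\dots,\nu_{k-1}\in\{0,e_1,\dots,e_m\}$ with the following property. For $i=1,2,\dots$, let $s_i$ be a real scalar known at time $\tau_i$, and apply $u_{\tau_i+j}=s_i\nu_j$ for $0\le j<k$. Then $s_iCr$ is known at time $\tau_{i+1}$ for every fixed $r\in\mathcal R$.

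*Proof.* Following [10], choose the $\nu_j$ so that the recursion $r_0=0$, $r_{j+1}=Ar_j+B\nu_j$ generates a basis $r_1,\dots,r_k$ of $\mathcal R$. This can be done greedily. If no choice of $\nu_j$ leads out of $\operatorname{span}\{r_1,\dots,r_j\}$, then this span contains $Ar_j$ and $\operatorname{im}B$. It is then $A$-invariant, and so equals $\mathcal R$.

For $1\le j\le k$, superposition gives
$$x_{\tau_i+j}=CA^{\tau_i+j}\xi_0+\sum_{l<i}s_lCA^{\tau_i+j-\tau_{l+1}}r_k+s_iCr_j .$$
The first term is known, and the sum is known by induction on $i$. Hence each $s_iCr_j$ is known, and these vectors determine $s_iCr$ linearly. ∎

*Proof of Theorem 2.* The map induced by $A$ on $\mathbb R^n/\mathcal R$ is nilpotent, so $\zeta=A^{n-k}\xi_0$ lies in $\mathcal R$. Apply Lemma 2 with $s_1,\dots,s_n$ equal to the entries of $x_{n-k}=C\zeta$. For every $r\in\mathcal R$, orthogonality gives
$$r^\top\zeta=(Cr)^\top C\zeta=\sum_{i=1}^n e_i^\top(s_iCr).$$
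Thus $\zeta$ is known at time $\tau=n-1+nk$. All past inputs are known, so $\xi_\tau\in\mathcal R$ is known as well.

Since $A^k\xi_\tau\in\mathcal R=\operatorname{im}[A^{k-1}B\ \cdots\ B]$, a further $k$ inputs, linear in $\xi_\tau$, bring the state to zero. The controller stores only $x_{n-k}$ and a running sum that accumulates the linear expression for $\xi_\tau$. ∎

The controller never forms an estimate of $C$. The plant performs all multiplications by the entries of $C$.

**Corollary 1 (Design from Noisy Poisoned Data).** There is a rule that maps data to linear controllers of period $n^2+2n-1$ and has the following property. For each controllable $(A_\star,B_\star)$, there is $\varepsilon>0$ such that the rule exponentially stabilizes the true plant under every attack $\Theta\in\mathrm O(n)$, provided the clean data have a unique least-squares estimate within distance $\varepsilon$ of $(A_\star,B_\star)$.

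*Proof.* Apply Theorem 2 to the least-squares estimate from the received data. Choose the $\nu_j$ to maximize $|\det[r_1\ \cdots\ r_n]|$, and steer with the pseudoinverse of the controllability matrix. The maximal determinant is continuous and positive on controllable pairs. Hence the gains are bounded on compact sets of such pairs.

If $(\hat A,\hat B)$ is the clean estimate, the poisoned estimate is $(\Theta\hat A\Theta^\top,\Theta\hat B)$. For small $\varepsilon$, all these pairs lie in one compact set of controllable pairs. Taking $C=\Theta^\top$ shows that the controller is deadbeat for the plant $(\hat A,\hat B)$. The transition matrix over one period is polynomial in the plant and the gains. For the true plant its norm is therefore $O(\varepsilon)$, uniformly in $\Theta$. ∎

The same construction determines which other attack classes can be neutralized.

**Proposition 1 (General Attack Sets).** Let $(A,B)$ be controllable. Let $\mathcal C\subseteq\mathbb R^{n\times n}$ be nonempty, with Zariski closure $\mathcal Z\subseteq\mathbb C^{n\times n}$. Some controller (2), of some period $L$, gives $\xi_L=0$ for all $\xi_0$ and all $C\in\mathcal C$ if and only if $Cv\ne0$ for every $C\in\mathcal Z$ and every eigenvector $v$ of $A$ with nonzero eigenvalue.

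*Proof.* (Necessity) The transition matrix is polynomial in $C$, so it vanishes on $\mathcal Z$. If $Cv=0$ and $Av=\lambda v$ with $\lambda\neq0$, then $\xi_0=v$ produces zero measurements and zero inputs. This gives $\xi_L=\lambda^Lv\ne0$.

(Sufficiency) Let $\mathcal O(C)$ be the observability matrix of $(C,A)$, restricted to $\operatorname{im}A^n$. By the eigenvector test, it has full column rank on $\mathcal Z$. By the Nullstellensatz, a polynomial combination of its maximal minors equals $1$ on $\mathcal Z$. Cramer's rule then gives a left inverse $F(C)$ that is polynomial in $C$. On $\mathcal C$, we may replace its coefficients by their real parts.

The vector $\mathcal O(C)A^n\xi_0$ is part of the free response, so it is known. Repeated use of Lemma 2 multiplies any known scalar by any monomial in the entries of $C$. Hence $A^n\xi_0=F(C)\mathcal O(C)A^n\xi_0$ becomes known after finitely many probes. The current state is then known and can be steered to zero. ∎

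For example, all matrices of determinant $\pm1$ can be neutralized at once, so a defense exists even if the noise covariance is unknown. On the other hand, the closure of $\{cI:1\le c\le1+\delta\}$ contains $0$ for every $\delta>0$. This set admits no linear deadbeat defense unless $A$ is nilpotent.

## IV. The Optimal Period

### A. A Matching Lower Bound

The probes in Theorem 2 all come from one measurement. A general controller may feed the response to one probe into the next. The following theorem shows that, in the worst case, this saves only a constant factor.

**Theorem 3 (Lower Bound on the Period).** Suppose that Assumption 1 holds, $m=1$, and $A$ is not nilpotent. Then
$$L^*(A,B)>\frac{(k+1)(n-2k-5)}{12}.$$

We will construct a *complex* orthogonal attack that hides one mode from the controller. The main step is algebraic. For $N\in\mathbb C^{p\times k}$, write $N(z)=N(1,z,\dots,z^{k-1})^\top$.

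**Lemma 3 (Gram Matrices of Polynomial Null Vectors).** Let $L\ge1$, let $\ell\in\mathbb C[z]^p$ have degree less than $L$, and put
$$\mathcal E=\{N\in\mathbb C^{p\times k}:\ell(z)^\top N(z)\equiv0\},\qquad d=\lfloor k/3\rfloor .$$
If $2L\le(d+1)(p-k-2)$, then $\{N^\top N:N\in\mathcal E\}$ contains a nonempty Zariski-open subset of $\mathbb S_k$.

*Proof.* The derivative of $N\mapsto N^\top N$ is the map $J_N:\mathcal E\to\mathbb S_k$ given by $J_N(Y)=N^\top Y+Y^\top N$. It suffices to find one $N\in\mathcal E$ for which $J_N$ is onto. Choose $N$ so that $J_N$ has maximal rank.

*(i) Reduction to a spanning property:* We use the standard maximal-rank argument for linear spaces of matrices [11]. If $J_N(Y)=0$, then $J_{Y'}(Y)\in\operatorname{im}J_N$ for every $Y'\in\mathcal E$. Otherwise $J_{N+\epsilon Y'}=J_N+\epsilon J_{Y'}$ would have larger rank for small $\epsilon\ne0$. It is therefore enough to prove
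$$\operatorname{span}\{Y^\top Y':Y,Y'\in\mathcal E,\ N^\top Y=0\}=\mathbb C^{k\times k}. \tag{4}$$
We identify $Y^\top Y'$ with the polynomial $Y(z)^\top Y'(z')$.

*(ii) Values of low-degree null vectors:* Fix a subspace $\mathcal U\subseteq\mathbb C^p$. Let $\mathcal E_j(\mathcal U)$ be the space of polynomials $Y(z)$ of degree at most $j$, with coefficients in $\mathcal U$, such that $\ell(z)^\top Y(z)\equiv0$. Set $\mathcal E_{-1}(\mathcal U)=\{0\}$. Counting equations gives
$$\dim\mathcal E_d(\mathcal U)\ge(d+1)\dim\mathcal U-(L+d).$$
With $\delta=(L+d)/(d+1)$, some $j\in\{0,\dots,d\}$ therefore satisfies
$$\dim\mathcal E_j(\mathcal U)-\dim\mathcal E_{j-1}(\mathcal U)\ge\dim\mathcal U-\delta .$$

On $\mathcal E_j(\mathcal U)$, evaluation at $z_0\in\mathbb C$ has kernel $(z-z_0)\mathcal E_{j-1}(\mathcal U)$. Extraction of the coefficient of $z^j$ has kernel $\mathcal E_{j-1}(\mathcal U)$. Define the value at $\infty$ of a member of $\mathcal E_d(\mathcal U)$ to be its coefficient of $z^d$. Both $\mathcal E_j(\mathcal U)$ and $z^{d-j}\mathcal E_j(\mathcal U)$ lie in $\mathcal E_d(\mathcal U)$. Hence, at *every* point of $\mathbb P^1=\mathbb C\cup\{\infty\}$, the values of $\mathcal E_d(\mathcal U)$ form a space of dimension at least $\dim\mathcal U-\delta$.

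*(iii) Absence of common zeros:* Apply (ii) with $\mathcal U=\ker N^\top$ and with $\mathcal U=\mathbb C^p$. The hypothesis gives $2\delta<p-k$. At any two points, the two value spaces thus have dimensions whose sum is at least
$$(p-k-\delta)+(p-\delta)>p .$$
They cannot annihilate each other under the nondegenerate form $a^\top b$. So the polynomials
$$Y(z)^\top Y'(z'),\qquad Y\in\mathcal E_d(\ker N^\top),\quad Y'\in\mathcal E_d(\mathbb C^p),$$
viewed as forms of bidegree $(d,d)$, have no common zero on $\mathbb P^1\times\mathbb P^1$.

By Lemma 4 in the Appendix, their multiples by $z^iz'^j$, for $0\le i,j<k-d$, span all polynomials of degree less than $k$ in each variable. Each such multiple belongs to the set in (4), which proves (4). ∎

*Proof of Theorem 3.* Suppose that a controller of period $L\le(k+1)(n-2k-5)/12$ neutralizes the attacks.

*(i) Extension to complex attacks:* The transition matrix $\Phi(C)$ over one period is polynomial in $C$ and vanishes on $\mathrm O(n)$. By polar decomposition, every complex orthogonal matrix is $Qe^{\mathrm iR}$, with $Q\in\mathrm O(n)$ and $R$ real and skew-symmetric. The entire function $t\mapsto\Phi(Qe^{tR})$ vanishes for real $t$, and hence at $t=\mathrm i$.

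Restrict the plant to $\mathcal R$, using an orthonormal basis. We obtain a controllable pair $(A_1,b)$ of order $k$, with output matrix $C_1$. Every $C_1\in\mathbb C^{n\times k}$ with $C_1^\top C_1=I$ extends to a complex orthogonal matrix. Thus $\xi_L=0$ for all such $C_1$ and all $\xi_0\in\mathbb C^k$.

*(ii) Action of the controller on one mode:* Since $A$ is nilpotent on $\mathbb R^n/\mathcal R$ but not on $\mathbb R^n$, the matrix $A_1$ has an eigenvalue $\lambda\ne0$. Let $\psi^\top A_1=\lambda\psi^\top$ with $\psi\ne0$. Substituting (2) into the dynamics gives
$$\psi^\top\xi_L=\lambda^L\psi^\top\xi_0+\sum_{s=0}^{L-1}\ell_s^\top x_s,\qquad\ell_s^\top=(\psi^\top b)\sum_{t=s}^{L-1}\lambda^{L-1-t}K_{t,s}. \tag{5}$$
The polynomial $\ell(z)=\sum_s\ell_sz^s$ does not depend on $C_1$.

By the controller canonical form, there is an invertible matrix $P$ such that every trajectory satisfies $\xi_t=P(\phi_t,\dots,\phi_{t+k-1})^\top$ for some scalar sequence $\phi$. Put $N=C_1P$. The coefficient of $\phi_j$ in $\sum_s\ell_s^\top x_s$ is the coefficient of $z^j$ in $\ell(z)^\top N(z)$. Suppose that we can solve
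$$\ell(z)^\top N(z)\equiv0,\qquad N^\top N=P^\top P . \tag{6}$$
Then $C_1=NP^{-1}$ satisfies $C_1^\top C_1=I$, and (5) becomes $\psi^\top\xi_L=\lambda^L\psi^\top\xi_0$. This contradicts (i).

*(iii) Solution of (6):* Take two disjoint groups of $p=\lfloor n/2\rfloor$ rows. With $d=\lfloor k/3\rfloor$,
$$2L\le\frac{k+1}{3}\cdot\frac{n-2k-5}{2}\le(d+1)(p-k-2).$$
Apply Lemma 3 to the two corresponding parts of $\ell$. It gives nonempty Zariski-open sets $\Omega_1,\Omega_2\subseteq\mathbb S_k$ of attainable Gram matrices. The sets $\Omega_1$ and $P^\top P-\Omega_2$ must intersect. Hence the two parts have null vectors $N_1,N_2$ with
$$N_1^\top N_1+N_2^\top N_2=P^\top P .$$
Stacking $N_1$ and $N_2$, with an extra zero row if $n$ is odd, solves (6). ∎

**Corollary 2 (Order of the Optimal Period).** For $n\ge10$, the maximum of $L^*$ over plants of order $n$ satisfying Assumption 1 obeys
$$\frac{n(n-10)}{96}<\max L^*(A,B)\le n^2+2n-1 .$$
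If $n\ge30$, every plant in Theorem 3 with $k\le n/3$ satisfies $nk/72<L^*(A,B)\le2nk$.

*Proof.* For the first lower bound, take a controllable, non-nilpotent, single-input pair of order $k=\lfloor n/4\rfloor$, and pad it with zeros to order $n$. For the second, note that $n-2k-5\ge n/6$. The upper bounds follow from Theorem 2. ∎

**Remark 2 (The Cost of Linearity).** A nonlinear controller can apply one probe of constant amplitude and read off $C$ on $\mathcal R$. It then reaches zero in $n+2k-1$ steps. Linearity therefore costs a factor of order $n$ in the worst case. A long period also has a practical price. Under the controller of Theorem 2, the state of an unstable plant can grow exponentially during probing. The noise gain may then be large, and the tolerance $\varepsilon$ in Corollary 1 may be small.

### B. Faster Defenses from Sums of Squares

The controller of Theorem 2 forms all $nk$ products of measured entries with basis directions. With full actuation, this can be avoided. Let $\sigma(n)$ be the least $\sigma$ for which there is an identity
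$$(c^\top c)(y^\top y)=\sum_{r=1}^{\sigma}f_r(c,y)^2,\qquad c,y\in\mathbb C^n, \tag{7}$$
with complex bilinear forms $f_r$. Determining $\sigma(n)$ is Hurwitz's problem. Hrubeš [12] proved that $\sigma(n)=O(n^{1.62})$. A recent preprint [13, Theorem 35] improves this to $n^{\sqrt2}$ times a power of $\log n$. Such identities are also used to separate signals in space-time coding [14].

We say that a controller uses *one round of probing* if $u_0,\dots,u_{L-2}$ are fixed linear functions of the free response $(CA^t\xi_0)_{t\ge0}$.

**Theorem 4 (Period and Hurwitz's Problem).**

1. Suppose that $\operatorname{rank}B=n$, and that $A$ has distinct eigenvalues whose eigenvectors satisfy $v_j^\top v_j\ne0$. Then
$$L^*(A,B)\le n+2\sigma(n)=O(n^{1.62}).$$
2. Suppose that $B=I$, and that $A$ is diagonal with distinct nonzero entries. Then every neutralizing controller with one round of probing has period $L\ge\sigma(n)/2+1$.

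The condition on $A$ in part 1 holds whenever the eigenvalues are real and distinct. It fails only on a proper algebraic set, so it holds for almost every $A$.

*Proof.* *(i) Upper bound:* Normalize $v_j^\top v_j=1$, and put $c_j=Cv_j$, so that $c_j^\top c_j=1$. Write $\xi_0=\sum_j\alpha_jv_j$. With zero input,
$$x_t=\sum_j\lambda_j^t\alpha_jc_j,\qquad t=0,\dots,n-1 .$$
Inverting a Vandermonde matrix shows that each $\alpha_jc_j$ is known at time $n-1$. Here a complex quantity counts as known if its real and imaginary parts are known. Hence the vectors
$$g_r=\sum_jf_r(\alpha_jc_j,e_j)\,v_j,\qquad r=1,\dots,\sigma(n),$$
are known.

The forced state $\xi_t-A^t\xi_0$ is known, and one step moves it to any known real vector. Move it successively to $\operatorname{Re}g_r$ and $\operatorname{Im}g_r$ for each $r$. After subtracting the free response from the measurements, we know
$$Cg_r=\sum_j\alpha_jf_r(c_j,e_j)\,c_j .$$
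Polarizing (7) in $y$ gives $\sum_rf_r(c,e_i)f_r(c,e_j)=\delta_{ij}c^\top c$. Therefore
$$\sum_rf_r(Cg_r,e_i)=\sum_j\alpha_j\sum_rf_r(c_j,e_j)f_r(c_j,e_i)=\alpha_i .$$
The state is now known, and one more input brings it to zero. The total number of steps is $(n-1)+2\sigma(n)+1$.

*(ii) Lower bound:* If $\xi_L=0$, then $A^L\xi_0$ is a fixed linear function of the inputs. Since $A$ is invertible, $\xi_0=\sum_{t<L}G_tx_t$ for fixed matrices $G_t$.

Take $\xi_0=e_j$, and let $c_i$ be the columns of $C$. The free response is linear in $c_j$. So the forced state at times $1\le t<L$ has the form $\sum_i(h_{tij}^\top c_j)e_i$ for fixed vectors $h_{tij}$. For a fixed matrix $M_j$, it follows that
$$e_j=M_jc_j+\sum_{t=1}^{L-1}\sum_i(h_{tij}^\top c_j)\,G_tc_i .$$
Averaging over independent sign changes of the columns of $C$ leaves only the terms of the sum with $i=j$. Since $c_j$ can be any real unit vector, homogeneity gives
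$$(c^\top c)\,e_j=\sum_{t=1}^{L-1}(h_{tjj}^\top c)\,G_tc .$$
Multiply by $y_jy^\top$ and sum over $j$. This writes $(c^\top c)(y^\top y)$ as a sum of $L-1$ products of two bilinear forms. Each product is a sum of two complex squares, so $\sigma(n)\le2(L-1)$. ∎

Setting $c=e_1$ in (7) shows that $\sigma(n)\ge n$. For the plants in part 2, the optimal period with one round of probing is therefore $\Theta(\sigma(n))$.

## V. Numerical Example

Let $A=\operatorname{diag}(2,-2)$ and $B=I$. The nominal deadbeat gain $K=-A$ gives spectral radius $4$ under the attack $C=-I$. By Theorem 1, every time-invariant controller gives at least $2$ under some attack.

We apply the construction of Theorem 4 with the two-square identity. All quantities are real, so period $4$ suffices. Put
$$p=\tfrac12x_0+\tfrac14x_1,\quad q=\tfrac12x_0-\tfrac14x_1,\quad g=(p_1,-q_2)^\top,\quad g'=(p_2,q_1)^\top,$$
and let $h=x_2-4x_0$ and $h'=x_3-4x_1$. The controller is
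$$u_0=0,\qquad u_1=g,\qquad u_2=g'-Ag,\qquad u_3=-16\begin{bmatrix}h_1+h_2'\\h_1'-h_2\end{bmatrix}-Ag' .$$
Here $h=Cg$ and $h'=Cg'$, and the bracketed vector equals $\xi_0$ for every $C\in\mathrm O(2)$. Table I lists exact trajectories.

**Table I. Trajectories from $\xi_0=(1,1)$**

| $C$ | $\xi_1$ | $\xi_2$ | $\xi_3$ | $\xi_4$ |
|---|---|---|---|---|
| $I$ | $(2,-2)$ | $(5,3)$ | $(8,-8)$ | $(0,0)$ |
| $-I$ | $(2,-2)$ | $(3,5)$ | $(8,-8)$ | $(0,0)$ |
| rotation with $\cos\theta=0.6$, $\sin\theta=0.8$ | $(2,-2)$ | $(4.6,3.4)$ | $(8.8,-8.8)$ | $(0,0)$ |

## VI. Conclusion

Affine attacks that preserve the anomaly score defeat time-invariant feedback on unstable plants. Their orthogonality, however, lets a linear periodic controller undo them on every null-controllable plant. The worst-case optimal period is $\Theta(n^2)$, and almost all fully actuated plants admit a subquadratic period.

Three questions remain open. The first is whether a quadratic lower bound holds for some controllable plants, since Theorem 3 needs an unreachable part. The second is whether several rounds of probing can beat $\sigma(n)$ in Theorem 4. The third is how small the transients of a neutralizing controller can be.

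## Appendix

The following fact is classical and goes back to Dixon's resultant [15]. We include its standard proof.

**Lemma 4 (Generation by Forms without Common Zeros).** Let $\mathcal V$ be a linear space of forms of bidegree $(d,d)$ with no common zero on $\mathbb P^1\times\mathbb P^1$. If $k\ge\max\{1,3d\}$, then every form of bidegree $(k-1,k-1)$ is a sum of products of members of $\mathcal V$ with forms of bidegree $(k-1-d,k-1-d)$.

*Proof.* Vanishing at a given point imposes three independent conditions on a triple in $\mathcal V^3$, and the surface has dimension two. So a generic triple has no common zero.

Write $\mathcal L_j$ for the line bundle of bidegree $(j,j)$, and put $a=k-1$. The Koszul complex of the triple,
$$0\to\mathcal L_{a-3d}\to\mathcal L_{a-2d}^{\oplus3}\to\mathcal L_{a-d}^{\oplus3}\to\mathcal L_a\to0,$$
is exact. By the Künneth formula, $\mathcal L_j$ has no higher cohomology for $j\ge-1$. In particular, $H^1(\mathcal L_{a-2d})=H^2(\mathcal L_{a-3d})=0$. Hence the kernel of $\mathcal L_{a-d}^{\oplus3}\to\mathcal L_a$ has vanishing $H^1$, and this map is onto on global sections. ∎
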